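\documentclass[10pt,conference,compsocconf]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\begin{document}

\title{Beating the Factor 2 for Energy-Aware Profit Maximizing Scheduling: An Approximation Scheme for Few Task Types}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the scheduling of $T$ types of tasks on heterogeneous machines so as to maximize the profit per unit time, assuming that the optimal profit is nonnegative. Li, Liu, Zhang and Cai obtained the worst-case performance ratio $2+2\epsilon$. We obtain the ratio $1+\epsilon$ in time $(T/\epsilon)^{O(T^2)}L^{O(1)}$, where $L$ is the input length when the numbers of tasks and of machines are written in binary. The number of machine types is unrestricted. For every fixed $T$ this is a fully polynomial-time approximation scheme. For unrestricted $T$ we obtain the ratio $2-1/(1000T^2)$ in time $L^{O(1)}$. Both algorithms are deterministic.
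\end{abstract}

\section{Introduction}

\subsection{Background and Motivation}
The operator of a computing system receives a price for each bag of tasks and pays for the energy that the bag consumes. Tarplee, Maciejewski and Siegel \cite{TMS} proposed to maximize the difference divided by the makespan. In their setting the tasks are numerous but fall into few types. Li, Liu, Zhang and Cai \cite{LLZC} adapted the rounding of Shmoys and Tardos \cite{ST} to task types and proved the ratio $2+2\epsilon$. Their algorithm handles the machines one by one, but not the tasks. They asked for a polynomial-time algorithm with ratio below 2.

When energy is free, the problem is makespan minimization on unrelated machines. There the ratio 2 of Lenstra, Shmoys and Tardos \cite{LST} was lowered to $2-1/m$ for $m$ machines by Shchepin and Vakhania \cite{SV}. Azar, Panigrahi and Vardi \cite{APV} recently proved that no constant below 2 is attainable in polynomial time under the Almost-Exponential Time Hypothesis. Under that hypothesis, any improvement of \cite{LLZC} must either vanish as the instances grow or take superpolynomial time in general. It is therefore natural to let the improvement depend on the number of task types alone.

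Earlier work mostly uses other parameters. Bonifaci and Wiese \cite{BW} and Jansen and Maack \cite{JM} gave approximation schemes for the makespan with few \emph{machine} types, and \cite{JM} points to few job types as a further direction. Exact high-multiplicity algorithms also bound the number of machine types \cite{GR} or the processing times \cite{KKLMO}. Some such restriction is needed for exact solutions. Kouteck\'y and Zink \cite{KZ} showed that makespan minimization is NP-hard with six task types and binary multiplicities, and W[1]-hard with the number of task types as the parameter.

The profit objective adds a difficulty of its own. The price may exceed the energy cost by very little, so an arbitrarily small relative error in the energy can remove the whole profit. We must approximate the makespan while losing nothing in energy.

\subsection{Contributions and Outline}
Let $T$ be the number of task types and $L$ the input length, with all multiplicities in binary. For instances with nonnegative optimal profit we prove the following.

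1) For $0<\epsilon\le 1/2$, the ratio $1+\epsilon$ is attainable in time $(T/\epsilon)^{O(T^2)}L^{O(1)}$ (Theorem~\ref{thm:scheme}). This is our main result. To our knowledge, no scheme with running time $f(T,\epsilon)L^{O(1)}$ was known even for the makespan alone.

2) The ratio $2-1/(1000T^2)$ is attainable in time $L^{O(1)}$ for unrestricted $T$ (Theorem~\ref{thm:poly}). The distance from 2 does not depend on the number of machines or of machine types.

Several tools are borrowed. The search over makespans and the $b$-matching form of the rounding of \cite{ST} are as in \cite{LLZC}. Dynamic programming over rounded totals goes back to Horowitz and Sahni \cite{HS}. The use of the Steinitz lemma to find an integer solution near a fractional one is due to Eisenbrand and Weismantel \cite{EW}; see \cite{CEHRW} for block-structured programs. Those proximity bounds depend on the size of the coefficients, which is unbounded here. Our main work is to remove this dependence without increasing the energy.

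Section II fixes the model. Section III gives the approximation scheme and Section IV the polynomial-time algorithm. Section V discusses their limits.

\section{The Mathematical Model}
There are $T_i$ tasks of type $i=1,\dots,T$ and $M_j$ machines of type $j=1,\dots,M$. On a machine of type $j$, a task of type $i$ takes time $ETC_{ij}>0$ at power $APC_{ij}\ge0$, and so uses the energy $e_{ij}=APC_{ij}ETC_{ij}$. All data are rational. We write $k$ for an individual machine, which inherits the data of its type.

A schedule $\mathbf x$ gives $x_{ik}\in\mathbb Z_{\ge0}$ tasks of type $i$ to machine $k$, with $\sum_kx_{ik}=T_i$. Its makespan and energy are
\[
MS(\mathbf x)=\max_k\sum_iETC_{ik}x_{ik},\quad E(\mathbf x)=\sum_{i,k}e_{ik}x_{ik}.
\]
Given a price $p$ and a unit energy cost $c\ge0$, the \emph{Energy-Aware Profit Maximizing Scheduling} (EAPMS) problem asks for
\[
OPT=\max_{\mathbf x}\frac{p-cE(\mathbf x)}{MS(\mathbf x)}.
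\]
An algorithm has ratio $\gamma$ if it always achieves at least $OPT/\gamma$. This is meaningful only for $OPT\ge0$, which we assume. Schedules are stored as lists of \emph{groups}. A group consists of machines of one type that receive the same vector of tasks.

For a target $MS$, let $E^*(MS)$ be the least energy of a schedule with makespan at most $MS$. A \emph{$\gamma$-procedure} takes $MS$ and, whenever such a schedule exists, returns a schedule with makespan at most $\gamma MS$ and energy at most $E^*(MS)$.

\begin{lemma}\label{lem:search}
For each integer $n\ge1$, $O(nL)$ calls of a $\gamma$-procedure give the ratio $\gamma(1+1/n)$ for EAPMS.
\end{lemma}
\begin{proof}
Every makespan lies between $\min_{i,j} ETC_{ij}$ and $(\sum_iT_i)\max_{i,j} ETC_{ij}$. Cover this range by $O(nL)$ targets $2^a(1+b/n)$, with integers $a$ and $0\le b<n$, and keep the most profitable schedule returned. If $\mathbf x^*$ is optimal, some target lies between $MS(\mathbf x^*)$ and $(1+1/n)MS(\mathbf x^*)$. Its schedule has profit at least $p-cE(\mathbf x^*)\ge0$ and makespan at most $\gamma(1+1/n)MS(\mathbf x^*)$.
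\end{proof}

From now on we fix a target $MS$ that can be met. Put $E^*=E^*(MS)$, and let $\mathbf x^*$ be a schedule that attains it. Write $t_{ij}=ETC_{ij}/MS$, and measure loads in these units. Pairs $(i,j)$ with $t_{ij}>1$ are \emph{forbidden} and are never used.

\section{A Task-Type-Based Approximation Scheme}

\subsection{Overview}
Let $q=\lceil5T/\epsilon\rceil$. A pair $(i,j)$ is \emph{short} if $t_{ij}\le1/q$ and \emph{long} if $1/q<t_{ij}\le1$. A scheduled task is short or long according to its pair.

For a short pair, each machine of type $j$ has
\[
h_{ij}=\lfloor1/(qt_{ij})\rfloor\ge 1/(2qt_{ij})
\]
\emph{seats} for type $i$, each of energy $e_{ij}$. A seat is a place for one extra task. Filling every seat once adds at most $T/q$ to any load, and we may do this several times. In $\mathbf x^*$, a machine has at most $q$ tasks on a long pair and at most $2qh_{ij}$ tasks on a short pair $(i,j)$.

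We first guess, up to a factor 2, the number of short tasks of each type. If a type has many short tasks, its demand need only be met approximately, because the seats can take the remainder. Next we set aside a bounded number of machines that may hold a noticeable share of the short tasks of some type, and treat them by dynamic programming. The other machines are treated by a linear program, whose solution we correct in a bounded number of places.

\subsection{Guessing the Numbers of Short Tasks}
Trying all powers of two would take $L^{\Theta(T)}$ guesses in the worst case, which is too many. We shorten the list by spending energy that the seats allow us to save.

For every short pair $(i,j)$, add $H_{ij}=M_jh_{ij}$ \emph{auxiliary} machines of a new type. They accept only tasks of type $i$, with load 1 and energy $e_{ij}$, so their tasks are long. At the end these tasks will be returned to the seats of machine type $j$.

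\begin{lemma}\label{lem:scales}
In time $(qT)^{O(T)}L^{O(1)}$ one can compute a list of vectors in $\mathbb Z_{\ge0}^T$ such that, for some listed $\sigma$, the extended instance has a schedule $\mathbf x^1$ with the following properties.
\begin{enumerate}
\item Its energy is at most $E^*$ and its loads are at most $1+T/q$.
\item A machine has at most $q$ tasks on a long pair and at most $(2q+1)h_{ij}$ tasks on a short pair $(i,j)$.
\item The number $s_i$ of short tasks of type $i$ satisfies $\sigma_i\le s_i\le2\sigma_i$.
\end{enumerate}
\end{lemma}
\begin{proof}
If $\mathbf x^*$ has no short task of type $i$, leave that type unchanged and take $\sigma_i=0$. For any other type $i$, number the machine types that are short for $i$ as $1,2,\dots$ by nondecreasing $e_{ij}$. Define
\[
W_i(r)=\sum_{j\le r}H_{ij},\qquad R_i(r)=\sum_{j\le r}H_{ij}(e_{ir}-e_{ij}).
\]
Both functions are nondecreasing, and $W_i(0)=0$.

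\emph{Saving energy.} Start from $\mathbf x^*$ with all seats free. Take an unmoved short task of type $i$ with the largest index, and a free seat for $i$ with the smallest index. If the seat has the smaller index, move the task there. Repeat as long as possible.

Let $r_i$ be the largest index that now holds a short task of type $i$. Every seat with index below $r_i$ is occupied by a task that came from an index at least $r_i$. If an unmoved task remains at $r_i$, this follows from the stopping rule and the order of the moves. Otherwise some task was moved to $r_i$ from a larger index, and it follows from the order of the moves alone. So type $i$ has saved at least $R_i(r_i)$.

Let $R=\max_iR_i(r_i)$, with $R=0$ if there are no short tasks. The total saving is at least $R$. The number $R$ has at most $TM+1$ possible values, all computable from the input.

\emph{Spending energy.} Put $Q=(2q+1)T$. Split the indices $r$ with $R_i(r)\le R$ into at most $Q+1$ intervals according to $\lfloor QR_i(r)/R\rfloor$. Use a single interval if $R=0$. Let $[\alpha,\beta]$ be the interval containing $r_i$.

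Suppose that at most $W_i(\beta)-W_i(\alpha-1)$ short tasks of type $i$ have their index in $[\alpha,\beta]$. Then move all of them to the auxiliary machines of these indices. The energy grows by at most
\begin{align*}
&(2q+1)\sum_{j=\alpha}^{\beta}H_{ij}(e_{i\beta}-e_{ij})\\
&\qquad\le(2q+1)\bigl(R_i(\beta)-R_i(\alpha)\bigr)\le R/T.
\end{align*}
In this case put $W=W_i(\alpha-1)$. In the other case move nothing and put $W=W_i(\beta)$. All seats below $\alpha$ are occupied, so in both cases
\[
W\le s_i\le(2q+1)W.
\]

Over all types we spend at most $R$, so the resulting schedule has properties 1 and 2. Let $\sigma_i$ be the largest power of two not exceeding $s_i$, or 0 if $s_i=0$. Given $R$, there are at most $2(Q+1)$ choices of $W$, and hence $O(Q\log q)$ choices of $\sigma_i$. We list all combinations for all values of $R$.
\end{proof}

\subsection{Special Machines and Reduced Energies}
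For a listed vector $\sigma$, define
\begin{gather*}
G=(6qT+1)^T,\quad K=60q^2G,\quad N=6qK,\\
u_i=\lfloor\sigma_i/K\rfloor,\qquad b_i=2qGu_i.
\end{gather*}
Type $i$ is \emph{rigid} if $u_i=0$ and \emph{flexible} otherwise.

A machine $k$ is a \emph{candidate} for type $i$ if $(i,k)$ is short and $(2q+1)h_{ik}>u_i$. For each $i$, select the $N$ candidates with the smallest $e_{ik}$, or all candidates if there are fewer. The selected machines are \emph{special}, and there are at most $S=NT$ of them. All other machines, including the auxiliary ones, are \emph{ordinary}.

For a flexible type $i$, let $\rho_i$ be the energy of its $(6b_i)$-th cheapest seat. If there are not so many seats, discard $\sigma$. For a rigid type let $\rho_i=0$. The \emph{reduced energies} are $w_{ik}=e_{ik}-\rho_i$. They may be negative.

A \emph{bundle} for machine $k$ is a vector $a\in\mathbb R_{\ge0}^T$ such that
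\begin{itemize}
\item $a_i=0$ on forbidden pairs and $a_i\in\{0,\dots,q\}$ on long pairs;
\item its load is at most $1+2T/q$;
\item $a_i\le u_i$ on short pairs, if $k$ is ordinary.
\end{itemize}
Its reduced energy is $w_k\cdot a=\sum_iw_{ik}a_i$. Short coordinates may be fractional. Since $1+2T/q<2$, a bundle of an auxiliary machine contains at most one task.

\begin{lemma}\label{lem:reference}
The vector $\sigma$ of Lemma~\ref{lem:scales} is not discarded. For this vector there are bundles $a_k^*$ with
\begin{align*}
\sum_ka^*_{ik}&=T_i-3b_i\quad\text{for all }i,\\
\sum_kw_k\cdot a_k^*&\le E^*-\sum_i\rho_iT_i.
\end{align*}
They contain at most $2K(u_i+1)$ short tasks of type $i$.
\end{lemma}
\begin{proof}
Start from $\mathbf x^1$, where $Ku_i\le s_i\le2K(u_i+1)$. Suppose that an ordinary machine has more than $u_i$ short tasks of type $i$. It is then a candidate that was not selected. So $N$ candidates were selected for $i$, and none of them uses more energy for $i$ than this machine does. Together they have at least
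\[
N(u_i+1)/(3q)=2K(u_i+1)\ge s_i
\]
seats for $i$. Using these seats a second time, we move to them all tasks of type $i$ from all such ordinary machines. The energy does not increase. After doing this for all types, every machine holds a bundle, with at most $(2q+2)h_{ik}$ tasks on a short pair.

Let $i$ be flexible, so that $s_i\ge Ku_i=30qb_i$. It has at least $s_i/(2q+1)\ge10b_i$ seats, so $\rho_i$ is defined. The short pairs with $e_{ik}<\rho_i$ have fewer than $6b_i$ seats in total. They therefore hold at most $6(2q+2)b_i\le24qb_i$ tasks. Hence at least $3b_i$ short tasks of type $i$ have nonnegative reduced energy. Delete $3b_i$ of them.

Before the deletions the total reduced energy was at most $E^*-\sum_i\rho_iT_i$, and the deletions do not increase it.
\end{proof}

\subsection{Assignment to the Special Machines}
A \emph{label} $z\in\mathbb Z_{\ge0}^T$ \emph{fits} a bundle $a$ if $a_i=z_i$ for every rigid $i$, and
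\[
z_iu_i/S\le a_i\le(z_i+1)u_i/S
\]
for every flexible $i$. For a given machine and label, we find a fitting bundle of least reduced energy, if one exists, by trying the at most $(q+1)^T$ choices of the long coordinates and solving a linear program for each.

Put $Z=(4K+qS)S$. We process the special machines in turn, with the sum of their labels as the state. For each reachable sum in $\{0,\dots,Z\}^T$, this dynamic program finds a choice of labelled bundles of least total reduced energy.

\begin{lemma}\label{lem:special}
In the setting of Lemma~\ref{lem:reference}, let $f^*$ be the sum of the $a_k^*$ over the special machines. One of the computed choices has no larger reduced energy than these bundles, and its sum $f$ satisfies $|f_i-f_i^*|\le b_i$ for all $i$.
\end{lemma}
\begin{proof}
Give $a_k^*$ the label with entries $a^*_{ik}$ for rigid $i$ and $\lfloor Sa^*_{ik}/u_i\rfloor$ for flexible $i$. Since $f_i^*\le2K(u_i+1)+qS$, each coordinate of the sum of these labels is at most $Z$. Take the choice computed for this sum. For rigid $i$ we have $f_i=f_i^*$. For flexible $i$, both numbers lie in one interval of length at most $u_i\le b_i$.
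\end{proof}

\subsection{Assignment to the Ordinary Machines}
Fix a choice for the special machines, with sum $f$, and put $d_i=T_i-3b_i-f_i$. In a bundle of an ordinary machine, each rigid coordinate is an integer in $[0,q]$, and each flexible coordinate $i$ lies in $[0,qu_i]$.

Let $M_j'$ be the number of ordinary machines of type $j$, and ignore the types with $M'_j=0$. Once the long coordinates are fixed, the bundles of such a machine form the intersection of a box with a halfspace. Let $V_j$ consist of the vertices of all these polytopes. It has at most $(q+1)^T(T+1)2^T$ members, and its convex hull contains every bundle. We compute an optimal vertex of
\begin{equation}\label{eq:lp}
\begin{aligned}
\text{minimize }\ &\sum_j\sum_{a\in V_j}(w_j\cdot a)\,y_{ja}\\
\text{subject to }\ &\sum_{a\in V_j}y_{ja}=M_j'&&\forall j,\\
&\Bigl|\sum_j\sum_{a\in V_j}a_iy_{ja}-d_i\Bigr|\le2b_i&&\forall i,\\
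&y\ge0.
\end{aligned}
\end{equation}
Write $\bar A=\sum_{j,a}y_{ja}a$.

Give the bundle $a$ to $\lfloor y_{ja}\rfloor$ machines of type $j$. If type $j$ has $n_j$ positive variables, at most $n_j-1$ of its machines are left over. At a vertex we have $\sum_j(n_j-1)\le T$. Give each leftover machine any bundle whose variable is positive for its type. We call the resulting bundles $a_k$ the \emph{initial} bundles. Their sum differs from $\bar A$ by at most $qT$ in a rigid coordinate and at most $qTu_i$ in a flexible coordinate $i$.

A \emph{correction} replaces the bundles of at most $G$ ordinary machines so that the new sum $A'$ satisfies $A_i'=d_i$ for all rigid $i$. Since $T\le G$, every correction satisfies
\begin{equation}\label{eq:close}
|A_i'-\bar A_i|\le b_i,\qquad |A_i'-d_i|\le3b_i\qquad\forall i.
\end{equation}

A correction of least reduced energy can be found by dynamic programming. The new bundles may be taken from $V_j$, because the long coordinates determine the rigid ones. By symmetry it suffices to consider at most $G$ machines from each group. The state records the number of replacements and the change in the rigid totals, so there are at most $(G+1)(2qG+1)^T$ states.

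We use the Steinitz lemma in the form of Grinberg and Sevastyanov \cite{GS}. For any norm on $\mathbb R^n$, finitely many vectors of norm at most 1 and with sum zero can be ordered so that every partial sum has norm at most $n$.

\begin{lemma}\label{lem:ordinary}
Suppose that the ordinary machines have bundles $a_k^*$ whose sum $A^*$ satisfies $|A_i^*-d_i|\le b_i$ for all $i$. Then \eqref{eq:lp} is feasible, and some correction has reduced energy at most $\sum_kw_k\cdot a_k^*$.
\end{lemma}
\begin{proof}
Feasibility follows by writing each $a_k^*$ as a convex combination of members of $V_j$.

Let $v_k$ be the rigid part of $a_k^*-a_k$, and let $v=\sum_kv_k$. These are integer vectors with $\|v_k\|_\infty\le q$. For rigid $i$ we have $A_i^*=d_i=\bar A_i$, so $\|v\|_\infty\le qT$. Choose a smallest set $J$ of ordinary machines with $\sum_{k\in J}v_k=v$.

If $J\ne\emptyset$, apply the Steinitz lemma to the vectors $v_k-v/|J|$, $k\in J$, whose norms are at most $2q$. In the resulting order, every partial sum of the $v_k$ has norm at most $2qT+qT$. These partial sums are distinct, since otherwise a block with sum zero could be removed from $J$. Hence $|J|\le(6qT+1)^T=G$. So taking $a_k'=a_k^*$ for $k\in J$ and $a_k'=a_k$ otherwise gives a correction. Let $A'$ be its sum.

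By complementary slackness for \eqref{eq:lp}, there is a vector $\lambda\in\mathbb R^T$ with two properties. First, every bundle with $y_{ja}>0$ minimizes $(w_j+\lambda)\cdot a$ over $V_j$, and hence over all bundles of an ordinary machine of type $j$. Second, $\bar A_i=d_i+2b_i$ if $\lambda_i>0$, and $\bar A_i=d_i-2b_i$ if $\lambda_i<0$.

The first property gives $(w_k+\lambda)\cdot a_k'\le(w_k+\lambda)\cdot a_k^*$ for every $k$. Summing, we get
\[
\sum_kw_k\cdot a_k'\le\sum_kw_k\cdot a_k^*+\sum_i\lambda_i(A_i^*-A_i').
\]
If $\lambda_i>0$, the second property and \eqref{eq:close} give $A_i'\ge d_i+b_i\ge A_i^*$. If $\lambda_i<0$, they give $A_i'\le d_i-b_i\le A_i^*$. So no term of the last sum is positive.
\end{proof}

\subsection{Completing the Schedule}
By \eqref{eq:close}, the special bundles and a correction together contain between $T_i-6b_i$ and $T_i$ tasks of type $i$. We turn them into a schedule of the original instance in three moves.

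First, place the missing amount of each flexible type $i$ fractionally on its $6b_i$ cheapest seats, spreading it evenly within each machine type. This uses energy at most $\rho_i$ per task.

Second, spread the tasks on the auxiliary machines of each pair $(i,j)$ evenly over the original machines of type $j$. Each machine receives at most $h_{ij}$ of them, and the energy is unchanged.

Third, round the short coordinates, one task type at a time. Their fractional parts sum to an integer $n$. Round up the $n$ fractional coordinates with the smallest energies $e_{ik}$, and round down the others. This does not increase the energy, and it needs to split at most one group per task type.

Each move adds at most $T/q$ to a load. The final loads are therefore at most $1+5T/q\le1+\epsilon$. If the bundles have total reduced energy $w$, the final energy is at most
\begin{equation}\label{eq:energy}
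w+\sum_i\rho_iT_i.
\end{equation}

The whole procedure is as follows.

\smallskip
\noindent{\sc Algorithm A}

\emph{Step 1.} Add the auxiliary machines and compute the list of Lemma~\ref{lem:scales}.

\emph{Step 2.} For each listed $\sigma$ that is not discarded, select the special machines and run their dynamic program.

\emph{Step 3.} For each choice found, solve \eqref{eq:lp} and compute a correction of least reduced energy. Skip the choice if either does not exist.

\emph{Step 4.} Complete each result to a schedule, and return one of least energy.

\subsection{Performance Analysis}
\begin{theorem}\label{thm:scheme}
For $0<\epsilon\le1/2$, {\sc Algorithm A} is a $(1+\epsilon)$-procedure with running time $(T/\epsilon)^{O(T^2)}L^{O(1)}$. Consequently, EAPMS with $OPT\ge0$ has a deterministic algorithm with ratio $1+\epsilon$ and a running time of the same form.
\end{theorem}
\begin{proof}
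Every completed schedule has makespan at most $(1+\epsilon)MS$. Consider the vector $\sigma$ of Lemma~\ref{lem:scales}, the bundles $a_k^*$ of Lemma~\ref{lem:reference}, and the choice of Lemma~\ref{lem:special}. The sum $A^*$ of the $a_k^*$ over the ordinary machines satisfies
\[
|A_i^*-d_i|=|f_i-f_i^*|\le b_i.
\]
So Lemma~\ref{lem:ordinary} applies. The bundles found for this choice have total reduced energy at most $E^*-\sum_i\rho_iT_i$. By \eqref{eq:energy}, the completed schedule has energy at most $E^*$.

The extended instance has at most $(T+1)M$ machine types. The numbers $G$, $K$, $S$, $Z$ and $|V_j|$ are $(qT)^{O(T)}$. Thus both dynamic programs have $(qT)^{O(T^2)}$ states. The list of Step 1, the sizes of the linear programs and the bit lengths of all numbers are bounded by $(qT)^{O(T)}L^{O(1)}$. Machines are handled in groups, except for the special ones and at most $G$ per group in Step 3. This gives the running time.

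For EAPMS, use the accuracy $\epsilon/3$ and apply Lemma~\ref{lem:search} with $n=\lceil3/\epsilon\rceil$. The ratio is at most $(1+\epsilon/3)^2\le1+\epsilon$.
\end{proof}

\section{A Polynomial-Time Algorithm}

\subsection{Overview}
We return to the original instance. A pair that is not forbidden is \emph{small} if $t_{ik}\le1/2$ and \emph{big} otherwise. A big pair is \emph{huge} if $t_{ik}>3/4$.

In the relaxation below, rounding can produce a load near 2 only on a machine that has a tiny positive fraction of huge tasks. We change each such fraction to 0 or to $\eta=1/(80T^2)$. The resulting errors in the task counts are absorbed by at most $2T$ machines, which are prepared in advance.

\subsection{$b$-Matching-Based Rounding}
For a fractional schedule $y$, let
\[
\ell_k=\sum_i\min\{t_{ik},1/2\}\,y_{ik}
\]
be the \emph{truncated load} of machine $k$. Let $\tau_k$ be the largest $t_{ik}$ with $y_{ik}>0$, or 0 if there is none. We need the following form of the rounding in \cite{ST,LLZC}.

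\begin{lemma}\label{lem:round}
Let $y$ be a fractional schedule, given in groups, in which the big coordinates of each machine sum to at most 1. In polynomial time one can find a schedule of no larger energy in which each machine $k$ has load at most $\tau_k+\ell_k$.
\end{lemma}
\begin{proof}
Assign $\lfloor y_{ik}\rfloor$ tasks on each small pair. On each machine, pour the remaining amounts into at most $T$ slots of capacity 1, in order of nonincreasing $t_{ik}$. Join each task type to the slots that contain some of it. For a group of $n$ machines, represent corresponding slots by one node of capacity $n$.

The poured amounts form a fractional $b$-matching with integer demands and capacities. So we can find an integral one of no larger energy. Distribute the tasks of each node over its group in consecutive blocks, at most one task per machine. This creates polynomially many groups.

The task in the first slot has load at most $\tau_k$. Every later slot contains only small pairs, so the load of its task is at most the truncated load of the preceding slot, which is full. Summing these bounds proves the claim.
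\end{proof}

\subsection{Preparing the Fractional Schedule}
For an energy budget $B$, consider the system
\begin{equation}\label{eq:budget}
\begin{aligned}
&\textstyle\sum_ky_{ik}=T_i&&\forall i\ge1,\\
&\textstyle\sum_{i\ge1}t_{ik}y_{ik}\le1&&\forall k,\\
&\textstyle y_{0k}+\sum_{i:\,(i,k)\text{ big}}y_{ik}=1&&\forall k,\\
&\textstyle\sum_{i\ge1}\sum_ke_{ik}y_{ik}\le B,\quad y\ge0.
\end{aligned}
\end{equation}
Here $y_{0k}$ is a slack variable. We call the variables in the third line the \emph{top variables} of machine $k$. Every schedule with makespan at most $MS$ and energy at most $B$ gives an integer solution.

As in the probing technique of integer programming, we repeatedly delete any variable whose maximum over the current system is less than 1, by fixing it to 0. No integer solution is lost. If the system is or becomes infeasible, we \emph{reject} $B$. Otherwise every surviving variable is at least 1 in some solution.

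This can be done in groups. By symmetry, a variable is deleted on all machines of a type at once. Choose one representative machine of each type. Averaging over the other machines of each type preserves feasibility and the values on the representatives. So we only need solutions with at most $2M$ groups, and all machines chosen below are taken to be representatives.

We now choose at most $2T$ \emph{regulators}, each located on a machine, together with some solutions of the pruned system.

1) Form a multigraph on $\{0,\dots,T\}$, with an edge $ii'$ labelled $k$ whenever $y_{ik}$ and $y_{i'k}$ are distinct surviving top variables. Take a spanning forest $F$. Each edge of $F$ is a regulator on the machine that labels it. For each of its two variables, record a solution in which that variable equals 1.

2) For each task type $i$ with a surviving small variable, let $\mu_i$ be the largest value that such a variable can take. Record a solution attaining it, say on machine $k(i)$, and place a regulator there. Note that $\mu_it_{i,k(i)}\le1$.

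3) For each regulator whose machine has a surviving huge variable, record a solution in which one such variable equals 1.

Counted with repetitions, at most $5T$ solutions are recorded. Add arbitrary solutions to make exactly $5T$, and let $\bar y$ be their average.

Let $Y_k$ be the sum of the huge coordinates of machine $k$ in $\bar y$. The truncated load of $k$ is at most $1-Y_k/4$. If $k$ carries $n_k$ regulators and has a surviving huge variable, then
\begin{equation}\label{eq:room}
Y_k\ge n_k/(5T).
\end{equation}

\subsection{Removing Tiny Huge Fractions}
Call machine $k$ \emph{critical} if $0<Y_k<\eta$. By \eqref{eq:room}, it carries no regulator. Write its vector, including coordinate 0, as
\[
\bar y_k=(1-Y_k)g_k+Y_kg_k',
\]
where $g_k'$ has only huge coordinates and $g_k$ has none. In each of $g_k$ and $g_k'$, the top coordinates sum to 1. The load of $g_k$ is at most
\begin{equation}\label{eq:g}
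\frac{1-3Y_k/4}{1-Y_k}\le1+\frac\eta3 .
\end{equation}
On a small pair with a surviving variable we have $g_{ik}\le2\mu_i$.

Replace $\bar y_k$ by $(1-\theta_k)g_k+\theta_kg_k'$, with one variable $\theta_k\in[0,\eta]$ for each group of critical machines. Minimize the energy subject to the $T$ equations for the task counts. The choice $\theta_k=Y_k$ is feasible, so the energy stays at most $B$.

At an optimal vertex, at most $T$ groups have a value $\theta$ strictly between 0 and $\eta$. In such a group of $n$ machines, give the value $\eta$ to $\lfloor n\theta/\eta\rfloor$ machines, the rest of $n\theta$ to one machine, and 0 to the others. All totals are preserved, and at most $T$ machines now have $0<\theta_k<\eta$.

Changing one of these values by $\delta_k$, where $|\delta_k|\le\eta$, adds $\delta_k(g_k'-g_k)$ to the vector of $k$. The regulators restore the task counts as follows.

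For each small coordinate with $g_{ik}>0$, add $\delta_kg_{ik}$ to $y_{i,k(i)}$.

The change in the top coordinates has sum zero and is supported in one component of $F$. Its positive entries sum to at most $\eta$. Its negative is therefore a unique combination
\[
\sum_{ii'\in F}\phi_{ii'}(\mathbf 1_i-\mathbf 1_{i'}),\qquad|\phi_{ii'}|\le\eta,
\]
where $\mathbf 1_i$ is the $i$-th unit vector and each edge has a fixed orientation. On the machine that labels $ii'$, add $\phi_{ii'}$ to coordinate $i$ and subtract it from coordinate $i'$.

After these adjustments the energy is an affine function of the numbers $\delta_k$. Hence we can move every remaining $\theta_k$ to 0 or to $\eta$ without increasing the energy. Call the result $\hat y$.

\begin{lemma}\label{lem:hat}
The vector $\hat y$ is a fractional schedule of energy at most $B$. On every machine its big coordinates sum to at most 1, and $\tau_k+\ell_k\le2-\eta/6$.
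\end{lemma}
\begin{proof}
By construction the task counts hold, the energy is at most $B$, and the top coordinates of every machine sum to 1.

A regulator in $F$ changes each of its two variables by at most $T\eta=1/(80T)$. The solutions recorded for it contribute at least $1/(5T)$ to each of them. The regulator of type $i$ changes its variable by at most $2T\eta\mu_i=\mu_i/(40T)$, and its solution contributes $\mu_i/(5T)$. So $\hat y\ge0$. Moreover, each regulator changes the truncated load of its machine by at most $1/(40T)$.

Consider a machine with $n_k\ge1$ regulators. If it has a surviving huge variable, then \eqref{eq:room} gives
\[
\ell_k\le1-\frac{n_k}{20T}+\frac{n_k}{40T}\le1-\frac1{40T}.
\]
Otherwise $\tau_k\le3/4$ and $\ell_k\le1+2T/(40T)$, so $\tau_k+\ell_k\le9/5$.

Consider a critical machine. If $\theta_k=0$, then \eqref{eq:g} gives $\tau_k+\ell_k\le7/4+\eta/3$. If $\theta_k=\eta$, then
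\[
\ell_k\le(1-\eta)(1+\eta/3)+\eta/2\le1-\eta/6.
\]

Every other machine is unchanged. Either $Y_k=0$ and $\tau_k+\ell_k\le7/4$, or $Y_k\ge\eta$ and $\ell_k\le1-\eta/4$. Since always $\tau_k\le1$, the bound holds in every case.
\end{proof}

\noindent{\sc Algorithm B} (for a budget $B$)

\emph{Step 1.} Prune \eqref{eq:budget}, and reject $B$ if it is infeasible.

\emph{Step 2.} Choose the regulators and compute $\bar y$.

\emph{Step 3.} Compute $\hat y$ and round it by Lemma~\ref{lem:round}.

\subsection{Performance Analysis}
\begin{theorem}\label{thm:poly}
There is a $(2-1/(480T^2))$-procedure with running time $L^{O(1)}$. Consequently, EAPMS with $OPT\ge0$ has a deterministic algorithm with ratio $2-1/(1000T^2)$ and running time $L^{O(1)}$.
\end{theorem}
\begin{proof}
{\sc Algorithm B} solves polynomially many linear programs of polynomial size. It rejects only budgets below $E^*$. For a budget that it does not reject, Lemmas~\ref{lem:round} and~\ref{lem:hat} give a schedule with energy at most $B$ and loads at most $2-1/(480T^2)$.

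Let $D$ be the least common denominator of the $e_{ij}$. Run a binary search over the multiples of $1/D$, keeping a rejected lower end and an accepted upper end. Start with $-1/D$ and $\sum_iT_i\max_je_{ij}$. When the ends are adjacent, the upper one is at most $E^*$, because $E^*$ is a multiple of $1/D$ above the lower one. This gives the procedure.

Finally, apply Lemma~\ref{lem:search} with $n=2000T^2$. The ratio is at most
\[
2-\frac1{480T^2}+\frac1{1000T^2}\le2-\frac1{1000T^2}.\qedhere
\]
\end{proof}

\section{Discussion and Future Work}
The proofs use no relation between times and energies. Both procedures therefore apply to the generalized assignment problem of \cite{ST} with $T$ job types and arbitrary nonnegative costs.

Neither theorem gives a constant below 2 in polynomial time for unrestricted $T$, and by \cite{APV} such a result would refute the Almost-Exponential Time Hypothesis. By \cite{KZ}, the error $\epsilon$ in Theorem~\ref{thm:scheme} cannot be removed, even for six task types, unless $\mathrm P=\mathrm{NP}$. Our results are worst-case bounds with large constants, and we have not tested the algorithms experimentally.

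It remains open whether the exponent $T^2$ in Theorem~\ref{thm:scheme} can be made nearly linear. We also do not know whether the term $1/T^2$ in Theorem~\ref{thm:poly} can be replaced by $1/T^{\delta}$ for every fixed $\delta>0$.

\end{document}
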